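# No tuning of Hamiltonian Monte Carlo matches the two-block Gibbs sampler for wide regression models with shrinkage priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian group lasso, sparse group lasso and fused lasso posteriors can be explored with a two-block Gibbs sampler (2BG) or with Hamiltonian Monte Carlo (HMC). When the number of predictors $p$ far exceeds the sample size $n$, draws of the residual variance $\sigma^2$ have been found to be weakly correlated under 2BG and strongly correlated under HMC. This has been attributed to the difficulty of tuning HMC. We ask whether any tuning could close the gap, and prove that none can. In the usual coordinates $(\beta,\log\sigma)$, HMC needs at least about $p/n$ iterations per effective draw of $\log\sigma^2$. This holds for every dataset, constant mass matrix, step size and trajectory selection rule, including the No-U-Turn sampler, unless the trajectories are exponentially long in $\sqrt p$. Under 2BG, by contrast, every function of $\sigma^2$ has autocorrelations at most $1/2$ on every dataset, and this constant is sharp. For wide designs without high-leverage predictors, we also show for all three models that the number of 2BG iterations per effective draw tends to one.

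## 1 Introduction

Shrinkage priors give regularized estimates of regression coefficients together with measures of uncertainty. When the predictors are grouped or ordered, common choices are the group lasso, sparse group lasso and fused lasso priors (Kyung et al., 2010; Xu and Ghosh, 2015). Their posteriors are computed by Markov chain Monte Carlo (MCMC). The traditional three-block Gibbs sampler (3BG) updates latent scales, $\sigma^2$ and $\beta$ in turn. Its $\sigma^2$ component mixes slowly for large $p$ (Rajaratnam and Sparks, 2015), which led Rajaratnam et al. (2019) to update $(\beta,\sigma^2)$ jointly.

Jin and Tan (2019) developed the resulting 2BG for the three priors and compared it with HMC as implemented in Stan. Their main criteria were the lag-one autocorrelation and the effective sample size of $\sigma^2$. As $p/n$ grew, the autocorrelation of HMC rose towards one, while that of 2BG stayed bounded and eventually fell. They noted the absence of any theory comparing the two algorithms, and suggested that HMC is hard to tune on these posteriors. That explanation leaves open the possibility that a better mass matrix or longer trajectories would reverse the ranking.

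Existing theory does not decide this. For 2BG, Jin and Tan (2019) proved geometric ergodicity and, in most of the grouped cases, the trace-class property. Polynomial mixing bounds for Bayesian lasso samplers are given by Lee and Zhang (2024) and Cui and Qin (2025), but they grow with $p$. For HMC, Gruffaz et al. (2026) give necessary conditions for geometric ergodicity of the No-U-Turn sampler (NUTS). The quantitative lower bounds of Chen and Vempala (2019) and Lee et al. (2021) concern specially chosen strongly log-concave targets.

We make three contributions. First, we bound the autocorrelation and the autocorrelation time of HMC from below, with explicit constants, simultaneously for all datasets and all tunings. Second, we find the exact worst-case lag-one autocorrelation of $\sigma^2$ under 2BG. It is below $1/2$, yet it can stay near $1/2$ for a number of lags proportional to $n$, so it is not a safe proxy for the convergence rate. Third, we show that 2BG draws of $\sigma^2$ become independent on wide designs. Together these results separate the effective sample sizes of the two algorithms by a factor of at least about $p/n$.

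The mechanism behind our HMC bound is familiar: HMC changes its energy mainly by resampling the momentum. Neal (2011) and Betancourt and Girolami (2015) discuss this limitation, and Betancourt (2016) bases a diagnostic on it. Caracciolo et al. (1994) proved an energy bound of this kind for Metropolis algorithms. What we add is a version covering arbitrary selection from a trajectory, and data-free estimates that tie the energy to $\log\sigma$. Our analysis of 2BG uses the log-concave parameterization of Park and Casella (2008), also exploited by Lee and Zhang (2024). Applying the Brascamp–Lieb inequality to latent scales is an idea found in Brydges and Spencer (2012).

Section 2 describes the models and samplers, and section 3 states the results. Section 4 evaluates the bounds in published simulation settings, and section 5 discusses their limits. All proofs are in section 6.

## 2 Bayesian Shrinkage Models and Three MCMC Samplers

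### 2.1 The Models

Let $X$ be a nonzero $n\times p$ design matrix. We consider
$$
Y\mid\beta,\sigma^2\sim\mathcal N_n(X\beta,\sigma^2I),\qquad \pi(\beta\mid\sigma^2)\propto\sigma^{-p}e^{-J(\beta)/\sigma},\qquad \pi(\sigma^2)\propto(\sigma^2)^{-\alpha-1}e^{-\xi/\sigma^2},
$$
where $\alpha,\xi\ge0$, and $Y\ne0$ or $\xi>0$. The penalty is
$$
J(\beta)=\sum_{k=1}^m\|B_k\beta\|,\tag{2.1}
$$
with Euclidean norms and $\sum_kB_k^TB_k$ positive definite. For a partition of the predictors into groups $G$, the three models of interest are:

- the group lasso, $J=\lambda\sum_G\|\beta_G\|$;
- the sparse group lasso, $J=\lambda_1\sum_G\|\beta_G\|+\lambda_2\sum_j|\beta_j|$;
- the fused lasso, $J=\lambda_1\sum_j|\beta_j|+\lambda_2\sum_j|\beta_{j+1}-\beta_j|$, for which we take $p\geq2$ and singleton groups.

Throughout, we write
$$
N=n+2\alpha,\quad D=N+p,\quad \ell=\log\sigma,\quad u=1/\sigma,\quad \phi=\beta/\sigma,\quad z=(\phi,u).
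$$
The posterior density of $z$ is proportional to $u^{N-1}e^{-W(z)}$, where
$$
W=Q/2+J(\phi),\qquad Q=\|uY-X\phi\|^2+2\xi u^2 .
$$
It is proper and log-concave. Expectations are under the posterior, and all chains are stationary.

### 2.2 The Two-block and Three-block Gibbs Samplers

The identity $e^{-a}=\sqrt{2/\pi}\int_0^\infty e^{-a^2/(2r^2)-r^2/2}\,dr$, for $a\geq0$, introduces latent scales $r\in(0,\infty)^m$ with
$$
\pi(z,r)\propto u^{N-1}\exp\Big\{-\frac Q2-\sum_k\frac{\|B_k\phi\|^2}{2r_k^2}-\frac{\|r\|^2}2\Big\}.\tag{2.2}
$$
Up to the factors $\lambda$, these are the latent variables of Jin and Tan (2019). Put
$$
\Sigma_r^{-1}=\sum_k\frac{B_k^TB_k}{r_k^2},\qquad A=X^TX+\Sigma_r^{-1},\qquad M=I+X\Sigma_rX^T,\qquad b=A^{-1}X^TY,
$$
$$
q=\min_\beta\{\|Y-X\beta\|^2+\beta^T\Sigma_r^{-1}\beta\}+2\xi=Y^TM^{-1}Y+2\xi .
$$
Completing the square shows that, given $r$,
$$
qu^2\sim\chi^2_N,\qquad \phi=ub+\zeta,\qquad \zeta\sim\mathcal N_p(0,A^{-1})\text{ independent of }u.\tag{2.3}
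$$

One iteration of 2BG draws $r\mid z$ and then $z\mid r$. Its Markov operator $P$ on centered square-integrable functions of $z$ is self-adjoint and positive semidefinite, with $\langle f,Pf\rangle=\operatorname{Var}E[f\mid r]$ (Liu et al., 1994). One iteration of 3BG draws $r\mid\beta,\sigma^2$, then $\sigma^2\mid\beta,r$, which is inverse gamma with shape $D/2$, and then $\beta\mid\sigma^2,r$.

### 2.3 Hamiltonian Monte Carlo

When the model is specified directly, Stan works with $x=(\beta,\ell)$, up to a linear change of variables. The posterior density of $x$ is proportional to $e^{-U}$, where
$$
U=D\ell+W.\tag{2.4}
$$
An iteration draws a momentum $v\sim\mathcal N(0,\mathcal M)$ for a fixed mass matrix $\mathcal M$, moves from $(x,v)$ to $(x',v')$, and discards $v'$. Let $K=v^T\mathcal M^{-1}v/2$ and $H=U+K$. We call the algorithm an *HMC sampler* if the following hold.

- **(H1)** The move preserves the distribution with density proportional to $e^{-H}$.
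- **(H2)** There are volume-preserving bijections $T_1,\dots,T_L$ of phase space such that $(x',v')$ is always one of the points $T_i(x,v)$. We then set $e_L=\log(2L)+\sqrt2$. Alternatively, the move conserves $H$ exactly, and we set $e_L=0$.
- **(H3)** The resulting chain in $x$ is reversible.

Leapfrog steps are compositions of shears, so they preserve volume even though $J$ is not smooth. Metropolis-adjusted HMC therefore qualifies with $L=2$, whatever its step size and number of steps. So does every method that selects a leapfrog orbit symmetrically and then moves within it reversibly with respect to the weights $e^{-H}$. This includes NUTS as formalized by Durmus et al. (2023), with $L=2047$ at maximum tree depth 10. The tuning may depend arbitrarily on the data.

## 3 Autocorrelations of the Residual Variance

For a nonconstant square-integrable $g$, let $\rho_k(g)$ be its lag-$k$ autocorrelation. For a reversible chain, let $\mathrm{IAT}(g)=1+2\sum_{k\ge1}\rho_k(g)$ be the number of iterations per effective draw. If the series diverges, $\mathrm{IAT}(g)$ is defined through the spectral measure of $g$ and may be infinite. Since $\log\sigma^2=2\ell$, it has the same autocorrelations as $\ell$.

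We begin with an elementary fact: the typical step in $\ell$ of either Gibbs sampler does not depend on the data. Let $\Delta$ denote the change over one iteration and $\psi'$ the trigamma function.

**Lemma 1.** *Under 2BG, $E(\Delta\ell)^2=\psi'(N/2)/2>1/N$. Under 3BG, $E(\Delta\ell)^2=\psi'(D/2)/2>1/D$. Moreover, $\operatorname{Var}\ell>1/(2N)$.*

Theorem 1 below shows that HMC cannot take much longer steps in $\ell$ than 3BG. Theorems 2 and 3 describe 2BG on arbitrary and on wide datasets. The first two theorems hold for every penalty of the form (2.1).

### 3.1 Hamiltonian Monte Carlo with Arbitrary Tuning

**Theorem 1.** *For every dataset and every HMC sampler, the following hold.*

*(a) With $c_L=(\sqrt6+e_L/\sqrt D)^2$,*
$$
1-\rho_1^{\rm HMC}(\ell)\le c_L\big(1-\rho_1^{\rm 3BG}(\ell)\big),\qquad 1-\rho_1^{\rm HMC}(\ell)\le c_L\frac ND\big(1-\rho_1^{\rm 2BG}(\ell)\big)\le c_L\frac ND .
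$$

*(b) The autocorrelation times satisfy*
$$
1+\mathrm{IAT}^{\rm HMC}(\ell)\ge\frac{(\sqrt{D/N}-\sqrt2)_+^2}{(1+e_L/\sqrt{2D})^2},
$$
*and, if $N\ge8$,*
$$
1+\mathrm{IAT}^{\rm HMC}(\sigma^2)\ge\frac25\cdot\frac{(\sqrt{D/N}-\sqrt5)_+^2}{(1+e_L/\sqrt{2D})^2}.
$$

**Remark 1.** By (2.4), moving $\ell$ by one posterior standard deviation changes the energy by order $D/\sqrt N$. One iteration changes it by order $\sqrt D+\log L$. The energy therefore needs order $D/N$ iterations to diffuse across its range, unless $L$ is exponential in $\sqrt D$. The proof also covers tuning parameters that are redrawn at each iteration independently of the state.

### 3.2 The Two-block Gibbs Sampler for Arbitrary Datasets

**Theorem 2.** *The following hold for 2BG.*

*(a) For every dataset and every square-integrable function $g$ of $\sigma^2$,*
$$
0\le\rho_k(g)\le\rho_1(g)\le1/2\qquad(k\ge1).
$$

*(b) For $N>4$, the supremum of $\rho_1(\sigma^2)$ over datasets, penalties and $\xi$ equals $(N-4)/(2N-5)$.*

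*(c) For each $\eta>0$ there is $c>0$ with the following property. For all $n,p\ge2$ with $N$ sufficiently large, there is a dataset on which the lasso model $J=\|\beta\|_1$, $\xi=0$, has*
$$
\rho_k(\sigma^2)\ge1/2-\eta\qquad\text{for all }1\le k\le cN.
$$

**Remark 2.** The lag-one autocorrelation of $\sigma^2$ is often used as a proxy for the convergence rate of these samplers. By (a), it can never exceed $1/2$ under 2BG. By (c), the same chain may nevertheless need order $N$ iterations per effective draw of $\sigma^2$. A comparison of effective sample sizes thus requires control of all lags, which we obtain next.

### 3.3 The Two-block Gibbs Sampler for Wide Datasets

Let $X_G$ be the columns in group $G$, and define the largest leverage of a group by
$$
h=\max_G\big\|X_G^T(XX^T)^+X_G\big\|_{\rm op},
$$
where $+$ denotes the pseudoinverse. Always $h\ge1/p$. Set $\varepsilon=Nh$ for the group and sparse group lasso, and $\varepsilon=Nh(N+\log p)^2$ for the fused lasso.

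**Theorem 3.** *There is a constant $C$, absolute for the group lasso and depending only on $\lambda_1/\lambda_2$ for the other two models, with the following property. If $\varepsilon\le1/C$, then for every response $Y$ we have $\|P\|\le0.7$, and*
$$
1\le\mathrm{IAT}^{\rm 2BG}(g)\le1+C\varepsilon
$$
*for every square-integrable function $g$ of $\sigma^2$.*

**Corollary 1.** *For any of the three models, consider a sequence of problems with $\lambda_1/\lambda_2$ fixed and $\varepsilon\to0$, and any HMC samplers with $e_L=o(\sqrt p)$. Then $p/N\to\infty$, and*
$$
\mathrm{IAT}^{\rm 2BG}(\ell)\to1,\qquad \mathrm{IAT}^{\rm HMC}(\ell)\ge(1-o(1))\frac pN .
$$
*If HMC is instead run on the hierarchical model (2.2), in the coordinates $(\beta,\ell,\log r)$, then $\mathrm{IAT}^{\rm HMC}(\ell)\ge(1-o(1))\,p/(3N)$.*

**Remark 3.** Fix $N$, and let the blocks $X_G$ be independent and identically distributed with finite third moments. As the number of groups grows, $XX^T/p$ converges to a matrix whose range contains every column, and $\max_G\|X_G\|^2=o(p^{2/3})$, almost surely. Hence $\varepsilon\to0$ in all three models. This covers the polynomial designs used by Jin and Tan (2019).

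## 4 The Bounds in Published Simulation Settings

The widest experiments of Jin and Tan (2019) have $n=50$, $\alpha=0$ and $p\le5000$. Table 1 evaluates Theorem 1 in this range for NUTS with maximum tree depth 10. The entries are proved bounds, valid for every design, response, step size and mass matrix.

| $p$ | 1000 | 2500 | 5000 |
|---|---|---|---|
| $\rho_1^{\rm HMC}(\ell)$ is at least | 0.63 | 0.86 | 0.93 |
| $\mathrm{IAT}^{\rm HMC}(\ell)$ is at least | 5.8 | 24 | 60 |

*Table 1: Lower bounds for NUTS at $N=50$.*

At the same sample size, Theorem 2 gives $\rho_1^{\rm 2BG}(\sigma^2)\le46/95$ for every $p$. This is consistent with the values below $0.4$ that they report for the group lasso.

## 5 Discussion

On wide datasets, the advantage of 2BG over HMC is present before any computing cost is counted, and tuning cannot remove it. Theorem 1 does depend on the coordinates and on the mass matrix being constant. It says nothing against HMC in the coordinates $(\beta/\sigma,1/\sigma)$, or against position-dependent metrics such as those of Kailas et al. (2026). These, rather than longer trajectories, are the changes worth trying.

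Two questions remain. We have not shown that some tuning of HMC attains the order $p/N$. Also, the trace of $X^T(XX^T)^+X$ is the rank of $X$, so for full-rank designs Theorem 3 needs $p$ of order at least $n^2$, and we have not optimized its constant. For $n\ll p\ll n^2$, our lower bounds for HMC still apply, but for 2BG we only have Theorem 2.

## 6 Supplementary Materials

### 6.1 Background and Preliminary Estimates

We use four known results.

- **(B1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(B2)** If $f$ is log-concave and integrable on $(0,\infty)$, then $s\mapsto\Gamma(s)^{-1}\int_0^\infty u^{s-1}f(u)\,du$ is log-concave on $(0,\infty)$ (Borell, 1973).
- **(B3)** Let $\mu\propto e^{-V}$ be a probability measure on an open convex set, with $V$ of class $C^2$ and $\nabla^2V\succ0$. Then $\operatorname{Var}_\mu F\le E_\mu[\nabla F^T(\nabla^2V)^{-1}\nabla F]$ for bounded $C^1$ functions $F$ (Brascamp and Lieb, 1976; Bobkov and Ledoux, 2000).
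- **(B4)** Let $Z_i$ be independent, centered, symmetric $d\times d$ matrices with $\|Z_i\|\le h$ and $\|\sum_iEZ_i^2\|\le h$. Then $\Pr(\lambda_{\max}(\sum_iZ_i)\ge t)\le d\exp\{-t^2/(2h+2ht/3)\}$ (Tropp, 2012).

Below, $Z$ denotes a standard normal variable. We also define
$$
w_k=\frac{\|B_kb\|^2}{qr_k^2},\qquad c_k=\frac{\operatorname{tr}(B_kA^{-1}B_k^T)}{r_k^2}.
$$
Since $b^T\Sigma_r^{-1}b\le q$, we have $\sum_kw_k\le1$. If $B_k$ has a single row, then $c_k\le1$.

*Proof of Lemma 1.* Consecutive values of $\sigma$ are conditionally independent and identically distributed, given $r$ under 2BG and given $(\beta,r)$ under 3BG. The conditional variances of $\ell$ are $\psi'(N/2)/4$ and $\psi'(D/2)/4$, respectively. Now use $\psi'(s)>1/s$ and $\operatorname{Var}\ell\ge E\operatorname{Var}(\ell\mid r)$. ∎

**Lemma 2.** *(a) The density of $u$ is $u^{N-1}e^{-\omega(u)}$ with $\omega$ convex. If $N>4$, then*
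$$
\frac{E\sigma^4}{(E\sigma^2)^2}\le\frac{(N-1)(N-2)}{(N-3)(N-4)},
$$
*with equality for a Gamma$(N,1)$ distribution of $u$.*

*(b) $\operatorname{Var}W\le D$ and $EJ(\phi)\le D$.*

*(c) Given $z$, the $r_k$ are independent, and each is stochastically larger than $|Z|$. With $a_k=\|B_k\phi\|$,*
$$
E[r_k^2\mid z]=1+a_k,\quad \operatorname{Var}(r_k^2\mid z)=2+a_k,\quad E[e^{r_k^2/4}\mid z]\le\sqrt2\,e^{a_k/3},\quad\operatorname{Var}(\log r_k\mid z)\le\psi'(1).
$$

*Proof.* (a) Use (B1), and then (B2) at $s=N-4,\,N-2,\,N$.

(b) We adapt the varentropy argument of Fradelizi et al. (2016). Rescaling $z$ gives
$$
s^D\int u^{N-1}e^{-sW}dz=\int u^{N-1}e^{-Q/(2s)-J(\phi)}dz .
$$
The last integrand is log-concave in $(z,s)$, so the left side is log-concave in $s$ by (B1). The second logarithmic derivative at $s=1$ gives $\operatorname{Var}W\le D$. The first gives $D-EW=EQ/2$, so $EJ(\phi)=D-EQ\le D$.

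(c) The conditional density of $r_k$ is the half-normal density times a multiple of the increasing function $e^{-a_k^2/(2r^2)}$. This gives the stochastic ordering. The identity preceding (2.2) gives
$$
E[e^{sr_k^2/2}\mid z]=(1-s)^{-1/2}\exp\{a_k(1-\sqrt{1-s})\}\qquad(s<1),
$$
from which the three statements about $r_k^2$ follow. The conditional density is log-concave, so the last bound is the second derivative form of (B2) at $s=1$. ∎

### 6.2 Proof of Theorem 1

Write $\|\cdot\|_2$ for the $L^2$ norm under the law of one stationary iteration.

*Step 1: the energy error.* We claim that $\|\Delta H\|_2\le e_L$. This is trivial if $H$ is conserved. Otherwise, normalize $e^{-H}$ to be a density, and let $y=(x,v)$. For $t>0$, (H2) gives
$$
\Pr(\Delta H<-t)\le\sum_i\int e^{-H(y)}\mathbf 1\{H(y)>H(T_iy)+t\}\,dy\le e^{-t}\sum_i\int e^{-H(T_iy)}dy=Le^{-t}.
$$
By (H1), the endpoint $y'$ also has density $e^{-H}$, and $y$ is one of the points $T_i^{-1}y'$. The same calculation therefore gives $\Pr(\Delta H>t)\le Le^{-t}$. Thus $|\Delta H|$ is stochastically smaller than $\log(2L)$ plus a standard exponential variable, which proves the claim.

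*Step 2: the jumps of $U$ and $\ell$.* At both ends of the move, $K$ is independent of the position and has variance $(p+1)/2\le D/2$. By Lemma 2(b), $\operatorname{Var}(W+K)\le3D/2$. Two identically distributed variables differ in $L^2$ by at most twice their standard deviation. Since $U=H-K$ and $D\ell=H-(W+K)$, we obtain
$$
\|\Delta U\|_2\le\sqrt{2D}+e_L,\qquad D\|\Delta\ell\|_2\le\sqrt{6D}+e_L.\tag{6.1}
$$
In particular, $E(\Delta\ell)^2\le c_L/D$. Every stationary chain satisfies $1-\rho_1(\ell)=E(\Delta\ell)^2/(2\operatorname{Var}\ell)$, so part (a) follows from Lemma 1 and $\rho_1^{\rm 2BG}\geq0$.

*Step 3: autocorrelation times.* Let $P_H$ be the HMC operator, which is self-adjoint by (H3). For centered $g$, the spectral theorem and the Cauchy–Schwarz inequality give
$$
\operatorname{Cov}(g,U)^2\le\langle g,(I-P_H)^{-1}g\rangle\,\langle U,(I-P_H)U\rangle=\frac{(1+\mathrm{IAT}(g))\operatorname{Var}g}{2}\cdot\frac{\|\Delta U\|_2^2}2,\tag{6.2}
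$$
whenever $\mathrm{IAT}(g)$ is finite. Put $\kappa_g=\operatorname{Cov}(g,\ell)/\operatorname{sd}(g)$. By (2.4) and Lemma 2(b), $\operatorname{Cov}(g,U)/\operatorname{sd}(g)\ge D\kappa_g-\sqrt D$. Combining this with (6.1) and (6.2),
$$
1+\mathrm{IAT}(g)\ge\frac{2(\kappa_g\sqrt D-1)_+^2}{(1+e_L/\sqrt{2D})^2}.
$$

For $g=\ell$, Lemma 1 gives $\kappa_g\ge(2N)^{-1/2}$.

For $g=\sigma^2$, a gamma integral and (2.3) give $\operatorname{Cov}(\sigma^2,\ell\mid r)=E[\sigma^2\mid r]/(N-2)$. The two conditional means are increasing functions of $q$, so their covariance is nonnegative. Hence $\operatorname{Cov}(\sigma^2,\ell)\ge E\sigma^2/(N-2)$, and Lemma 2(a) yields
$$
\kappa_g^2\ge\frac{(N-3)(N-4)}{(N-2)^2(4N-10)}\ge\frac1{5N}.
$$
The last inequality is equivalent to $N^3-9N^2+4N+40\ge0$, which holds for $N\ge8$. This proves (b). ∎

### 6.3 Proof of Theorem 2

*Part (a).* Since $0\preceq P\preceq I$, we have $0\le\rho_k\le\rho_1$. By (2.3), the joint density of $(u,r)$ is $u^{N-1}e^{-q(r)u^2/2}$ times a function of $r$. Differentiating under the integral,
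$$
\omega'=uE[q\mid u]>0,\qquad\omega''=E[q\mid u]-u^2\operatorname{Var}(q\mid u).
$$
The variable $y=\log u$ has potential $V(y)=\omega(e^y)-Ny$, and $V''=u\omega'+u^2\omega''$.

Let $F(r)$ be bounded, and set $\bar F(y)=E[F\mid u]$. Then $\bar F'=-u^2\operatorname{Cov}(F,q\mid u)$. Since $\omega''\ge0$ by Lemma 2(a),
$$
(\bar F')^2\le u^4\operatorname{Var}(q\mid u)\operatorname{Var}(F\mid u)=(u\omega'-u^2\omega'')\operatorname{Var}(F\mid u)\le V''\operatorname{Var}(F\mid u).
$$
Now (B3) gives $\operatorname{Var}\bar F\le E\operatorname{Var}(F\mid u)=\operatorname{Var}F-\operatorname{Var}\bar F$. So the map $F\mapsto E[F\mid u]$ has squared norm at most $1/2$ on centered functions. The same holds for its adjoint $g\mapsto E[g\mid r]$, which proves $\rho_1(g)\le1/2$.

*Part (b).* By (2.3), $E\operatorname{Var}(\sigma^2\mid r)=2E\sigma^4/(N-2)$. Therefore Lemma 2(a) gives
$$
1-\rho_1(\sigma^2)=\frac2{N-2}\cdot\frac{E\sigma^4}{\operatorname{Var}\sigma^2}\ge\frac{N-1}{2N-5}.
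$$
For sharpness, take $p=1$, $J=|\beta|$, $\xi=0$ and $Y=X$, with $\|X\|=1/s$. The density of $u$ is then proportional to $u^{N-1}Ee^{-|u+sZ|}$. As $s\to0$, dominated convergence shows that $Eu^{-2}$ and $Eu^{-4}$ tend to their Gamma$(N,1)$ values, for which equality holds.

*Part (c).* Adding zero columns does not change the law of the $\sigma^2$ sequence, so we may take $p=2$. Fix $s\in(0,1)$ and $t>0$, and let $\mathbf 1=(1,1)^T$ and $d=(1,-1)^T$. Define
$$
\beta^*=\frac{\mathbf 1}2+t\sqrt N\,d,\qquad a=\sqrt{\frac N{1-s}}\Big(\beta^*-\frac s2\mathbf 1\Big),\qquad S=aa^T+I.
$$
Choose $X$ with $X^TX=S^{-1}$, and put $Y=X\beta^*$. Then $\mathbf 1^T\beta^*=1$ and $S\mathbf 1=N\beta^*-(sN/2-1)\mathbf 1$.

Write $\|\phi\|_1=\mathbf 1^T\phi+2\sum_j\phi_j^-$ and complete the square. The posterior is then a law $\nu$ reweighted by $\exp(-2\sum_j\phi_j^-)\le1$. Under $\nu$, we have $u\sim\text{Gamma}(N,1)$ and
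$$
\phi=(u-N)\beta^*+(sN/2-1)\mathbf 1+aZ+Z',
$$
where $u$, $Z$ and $Z'\sim\mathcal N_2(0,I)$ are independent.

Let $N\to\infty$. Under $\nu$,
$$
\Big(\frac{\sqrt N}2(1-N^2\sigma^2),\ \frac\phi N\Big)\Rightarrow\Big(Z_0,\ \frac s2\mathbf 1+tZ_1d\Big),\qquad Z_1=Z_0+\frac Z{\sqrt{1-s}},
$$
where $Z_0$ is another independent standard normal variable. The fourth moments stay bounded, and the weight converges jointly to the indicator of $\{|Z_1|<s/(2t)\}$. The posterior first and second moments of this vector therefore converge to those of the limit conditioned on that event.

It follows that $\operatorname{Var}\phi_1$ is of order $N^2$. It also follows that $\operatorname{Corr}(\sigma^2,\phi_1)^2$ has a limit, and this limit tends to $(1-s)/(2-s)$ as $t\to0$. Choose $s$ and $t$ so that it exceeds $1/2-\eta/2$.

A $\chi_N$ variable has variance at most one, by (B3). So (2.3) gives $\operatorname{Var}(\phi_1\mid r)\le(w_1+c_1)r_1^2\le2r_1^2$. By Lemma 2(b,c), the mean of the right side is at most $2(1+D)$. Hence $1-\rho_1(\phi_1)\le C/N$, where $C$ depends on $s$ and $t$.

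Let $g$ and $f$ be the standardized versions of $\sigma^2$ and $\phi_1$. Since $0\preceq P\preceq I$, we have $\|(I-P^k)f\|^2\le k(1-\rho_1(f))$, and
$$
\rho_k(g)^{1/2}\ge|\langle g,P^kf\rangle|\ge|\langle g,f\rangle|-\sqrt{Ck/N}.
$$
This proves (c) for sufficiently small $c$. ∎

### 6.4 Proof of Theorem 3

The marginal posterior of $r$ need not be log-concave. We show that it is log-concave on a suitable convex set, and that the complement of this set contributes little.

**Lemma 3.** *Let $\mathcal G\subset(0,\infty)^m$ be open and convex. Suppose that, for some $\theta\le1/(12N)$ and $\delta\le1/20$:*

*(i) $w_k\le\theta r_k^2$ on $\mathcal G$ for all $k$;*

*(ii) $E[\mathbf 1_{\mathcal G^c}(E[f\mid r])^2]\le\delta Ef^2$ for all square-integrable $f(z)$.*

*Then $\|P\|\le0.7$, and $\rho_1(g)\le4N\theta+2\delta$ for every square-integrable function $g$ of $\sigma^2$.*

*Proof.* Let $e^{-V(r)}$ be the marginal density of $r$. Fix $t\in\mathbb R^m$, and let primes denote derivatives at $s=0$ along the line $s\mapsto(r_k(1+st_k))_k$. Put
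$$
C_j=\sum_k\frac{t_k^jB_k^TB_k}{r_k^2}\quad(j=1,2),\qquad \mathcal I=\operatorname{Var}(\phi^TC_1\phi\mid r).
$$
Differentiating (2.2) and using (2.3),
$$
V''=\sum_k(r_k^2+3c_k+3Nw_k)t_k^2-\mathcal I.\tag{6.3}
$$

By Cauchy–Schwarz, $(x^TC_1y)^2\le(x^TC_2x)(y^TAy)$ for all $x,y$. Taking $y=A^{-1}C_1x$ gives $C_1A^{-1}C_1\preceq C_2$. The three terms of
$$
\phi^TC_1\phi=u^2b^TC_1b+2ub^TC_1\zeta+\zeta^TC_1\zeta
$$
are uncorrelated given $r$. Using also $\sum_kw_k\le1$, we get
$$
\mathcal I=2N\Big(\sum_kt_kw_k\Big)^2+\frac{4N}q\,b^TC_1A^{-1}C_1b+2\operatorname{tr}(C_1A^{-1}C_1A^{-1})\le\sum_k(2c_k+6Nw_k)t_k^2 .
$$
Together with (6.3) and (i), this shows that on $\mathcal G$,
$$
V''-\frac{\mathcal I}2\ge\sum_k(r_k^2-6Nw_k)t_k^2\ge\frac12\sum_kr_k^2t_k^2.\tag{6.4}
$$

By density, it suffices to treat bounded centered $f$. Let $F=E[f\mid r]$. Then $F'=\operatorname{Cov}(f,\phi^TC_1\phi\mid r)$, so on $\mathcal G$ we have $(F')^2\le2V''\operatorname{Var}(f\mid r)$ in every direction $t$. Applying (B3) on $\mathcal G$,
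$$
\pi(\mathcal G)\operatorname{Var}(F\mid\mathcal G)\le2E\operatorname{Var}(f\mid r)=2(Ef^2-EF^2).\tag{6.5}
$$

Taking $f=1$ in (ii) gives $\pi(\mathcal G^c)\le\delta$. Since $EF=0$, we have $(E[\mathbf 1_{\mathcal G}F])^2\le\pi(\mathcal G^c)E[\mathbf 1_{\mathcal G^c}F^2]$. Therefore
$$
EF^2\le\pi(\mathcal G)\operatorname{Var}(F\mid\mathcal G)+\frac{E[\mathbf 1_{\mathcal G^c}F^2]}{\pi(\mathcal G)}\le\pi(\mathcal G)\operatorname{Var}(F\mid\mathcal G)+2\delta Ef^2.\tag{6.6}
$$
Combining (6.5) and (6.6) gives $\|P\|\le(2+2\delta)/3\le0.7$.

Now suppose that $f$ depends only on $u$. Differentiating the minimum that defines $q$ gives $q'=-2q\sum_kt_kw_k$. By (2.3), $F'=(\sum_kt_kw_k)\operatorname{Cov}(f,qu^2\mid r)$. On $\mathcal G$, (i) and (6.4) then give
$$
(F')^2\le2N\operatorname{Var}(f\mid r)\sum_kw_kt_k^2\le4N\theta\,V''\operatorname{Var}(f\mid r).
$$
Applying (B3) and (6.6) again yields $EF^2\le(4N\theta+2\delta)Ef^2$. ∎

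Under the conclusion of Lemma 3, $1\le\mathrm{IAT}(g)\le1+2\rho_1(g)/0.3$. It is therefore enough to construct $\mathcal G$ with $\theta\le C\varepsilon/N$ and $\delta\le C\varepsilon$. From here on, $c$ and $C$ are positive constants depending at most on $\lambda_1/\lambda_2$.

We will use two observations about (ii). By Jensen's inequality, it holds with $\delta=\sup_z\Pr(r\notin\mathcal G\mid z)$. Also, the values of $\delta$ add when sets are intersected.

*Step 1: a set on which $M$ is large.* Let $d_j(r)$ be the minimum of $1$ and of those $r_k$ whose penalty term involves $\beta_j$. There are at most three such terms. In the three models, respectively, put $\Lambda^2=\lambda^2$, $\lambda_1^2+\lambda_2^2$ and $\lambda_1^2+4\lambda_2^2$. Then
$$
\Sigma_r\succeq\Lambda^{-2}\operatorname{diag}(d_j^2).
$$
By Lemma 2(c), $E[d_j\mid z]\ge\mu$ for an absolute constant $\mu>0$.

Let $x_j$ be the columns of $X$, and put $\tilde x_j=((XX^T)^+)^{1/2}x_j$. On the range of $X$, we have $\sum_j\tilde x_j\tilde x_j^T=I$, and $\sum_{j\in G}\tilde x_j\tilde x_j^T\preceq hI$ for each group. Working on this range, define
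$$
\mathcal G_1=\Big\{r:\sum_jd_j(r)\tilde x_j\tilde x_j^T\succ\frac\mu2I\Big\}.
$$
This set is open, and it is convex because each $d_j$ is concave.

Consider the matrices $\sum_{j\in G}d_j\tilde x_j\tilde x_j^T$, one for each group. Given $z$, those with even group index are independent, and so are those with odd index. Each lies between $0$ and $hI$, and their sum is at most $I$. Apply (B4) with $t=\mu/4$ to the negatives of the centered matrices in each of the two families. This gives
$$
\sup_z\Pr(r\notin\mathcal G_1\mid z)\le2ne^{-c/h}\le CNh.
$$

Since $d_j^2\ge\mu d_j-\mu^2/4$, on $\mathcal G_1$ we have $M\succeq\mu^2XX^T/(4\Lambda^2)$. Put $\gamma=X^TM^{-1}Y$, so that $b=\Sigma_r\gamma$. On $\mathcal G_1$, for each group,
$$
\|\gamma_G\|^2\le\|X_G^TM^{-1}X_G\|_{\rm op}\,Y^TM^{-1}Y\le C\Lambda^2hq.\tag{6.7}
$$

*Step 2: the group and sparse group lasso.* Here $\Sigma_r$ is diagonal. Each $B_k$ is a penalty parameter $\lambda'$ times the projection onto some coordinates within one group $G$. For those coordinates, $(\Sigma_r)_{jj}\le r_k^2/\lambda'^2$. Hence $\|B_kb\|\le r_k^2\|\gamma_G\|/\lambda'$, and (6.7) gives $w_k\le Chr_k^2$. Taking $\mathcal G=\mathcal G_1$ proves the theorem for these two models.

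*Step 3: two more sets for the fused lasso.* Write $r_j$ for the scale attached to $\beta_j$, and $\tilde r_j$ for the scale attached to the edge $(j,j+1)$. An index $k$ still ranges over both kinds. Put
$$
s_0=\lceil100\log p\rceil,\qquad R=64N+24\log p.
$$
Let $\mathcal G_2$ be the set on which $\sum\min(1,\tilde r_j)>s_0/2$ over every run of $s_0$ consecutive edges. Let $\mathcal G_3=\{\max_kr_k^2<R\}$. Both sets are open and convex.

Since $E\min(1,|Z|)>0.6$, Hoeffding's inequality gives $\Pr(r\notin\mathcal G_2\mid z)\le pe^{-s_0/50}\le1/p$.

For $\mathcal G_3$, let $\tilde P$ be the reversible kernel $r\to z\to r'$, and put $\Psi(r)=\sum_ke^{r_k^2/4}$. By (2.3), given $r$, the variable $a_k$ is stochastically at most $r_k(\chi_N+|Z|)$, with independent summands. Both summands have 1-strongly log-concave densities, so they are sub-Gaussian with variance parameter one. Therefore
$$
E[e^{a_k/3}\mid r]\le\exp\{r_k(\sqrt N+1)/3+r_k^2/9\}\le\exp\{8N+r_k^2/8\}.
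$$
Lemma 2(c), Cauchy–Schwarz and $m\le2p$ now give $\tilde P\Psi\le2\sqrt p\,e^{8N}\Psi^{1/2}$. On $\mathcal G_3^c$ we have $\Psi\ge e^{R/4}$, so $\tilde P\Psi\le\Psi/p$ there.

For $F$ supported on $\mathcal G_3^c$, integrate the inequality
$$
2|F(r)F(r')|\le F(r)^2\frac{\Psi(r')}{\Psi(r)}+F(r')^2\frac{\Psi(r)}{\Psi(r')}
$$
and use reversibility. This shows that $\|\mathbf 1_{\mathcal G_3^c}\tilde P\mathbf 1_{\mathcal G_3^c}\|\le1/p$. That operator equals $\mathcal T\mathcal T^*$ for $\mathcal Tf=\mathbf 1_{\mathcal G_3^c}E[f\mid r]$, so $\mathcal G_3$ satisfies (ii) with $\delta=1/p$.

Since $1/p\le h$, the set $\mathcal G=\mathcal G_1\cap\mathcal G_2\cap\mathcal G_3$ satisfies (ii) with $\delta\le CNh$.

*Step 4: condition (i) for the fused lasso.* Put $\kappa_j=\lambda_1^2/r_j^2$ and $\tilde\kappa_j=\lambda_2^2/\tilde r_j^2$. Then $\Sigma_r^{-1}$ is $\operatorname{diag}(\kappa_j)$ plus the Laplacian of a path with edge weights $\tilde\kappa_j$.

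Let $y$ be the $i$th column of $\Sigma_r$. The maximum principle gives $y\ge0$. Summing the equations that define $y$ gives $\sum_j\kappa_jy_j=1$. Summing only those with index greater than $j$ gives, for $j\ge i$,
$$
I_j:=\tilde\kappa_j(y_j-y_{j+1})=\sum_{l>j}\kappa_ly_l\in[0,1].
$$
For $j>i$, we have $I_{j-1}-I_j=\kappa_jy_j\ge(\kappa_j/\tilde\kappa_j)I_j$. On $\mathcal G_3$, it follows that
$$
I_j\le\frac{I_{j-1}}{1+\kappa_j/\tilde\kappa_j}\le I_{j-1}\exp\{-c\min(1,\tilde r_j)^2/R\}.
$$
On $\mathcal G_2$, the squares $\min(1,\tilde r_j)^2$ sum to at least $s_0/4$ over each run of $s_0$ edges. Hence
$$
I_j\le\exp\Big\{-\frac{cs_0}{4R}\Big\lfloor\frac{j-i}{s_0}\Big\rfloor\Big\}.
$$
We also have $\kappa_iy_i\le1$, and $\kappa_jy_j\le I_{j-1}$ for $j>i$. The mirror-image bounds hold to the left of $i$.

Now sum over $i$ in $b=\Sigma_r\gamma$. For every $j$, both $\kappa_j|b_j|$ and $\tilde\kappa_j|b_{j+1}-b_j|$ are at most $C(s_0+R)\max_i|\gamma_i|$. By (6.7),
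$$
w_k\le Ch(N+\log p)^2r_k^2\qquad\text{on }\mathcal G\text{, for all }k.
$$
This is (i) with $\theta=C\varepsilon/N$, which completes the proof. ∎

### 6.5 Proof of Corollary 1

Since $N/p\le Nh\le\varepsilon$, we have $p/N\to\infty$ and $D\sim p$. The first two assertions follow from Theorems 3 and 1(b).

In the hierarchical coordinates, the potential is $U=D\ell+U_1+U_2$, where
$$
U_1=\frac12\big(Q+\phi^T\Sigma_r^{-1}\phi\big),\qquad U_2=\sum_k\Big(\frac{r_k^2}2-\log r_k\Big).
$$
By (2.3), $2U_1\sim\chi^2_D$. Theorem 3 gives $\operatorname{Var}E[U_2\mid z]\le0.7\operatorname{Var}U_2$. Using Lemma 2(b,c) and $m\le2p$, we obtain
$$
\operatorname{Var}U_2\le\frac{E\operatorname{Var}(U_2\mid z)}{0.3}\le C\big(m+EJ(\phi)\big)\le CD.
$$
Thus $\operatorname{Cov}(\ell,U)/\operatorname{sd}(\ell)\ge D/\sqrt{2N}-C\sqrt D$.

The momentum now has dimension $p+m+1\le3p+1$. Steps 1 and 2 of section 6.2 therefore give $\|\Delta U\|_2\le\sqrt{6p+2}+e_L$. Substituting both bounds into (6.2) yields $\mathrm{IAT}^{\rm HMC}(\ell)\ge(1-o(1))\,p/(3N)$. ∎

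## References

Betancourt, M. (2016). Diagnosing suboptimal cotangent disintegrations in Hamiltonian Monte Carlo. arXiv:1604.00695.

Betancourt, M. and Girolami, M. (2015). Hamiltonian Monte Carlo for hierarchical models. In *Current Trends in Bayesian Methodology with Applications*. CRC Press.

Bobkov, S. G. and Ledoux, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis* **10** 1028–1052.

Borell, C. (1973). Complements of Lyapunov's inequality. *Mathematische Annalen* **205** 323–331.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis* **22** 366–389.

Brydges, D. and Spencer, T. (2012). Fluctuation estimates for sub-quadratic gradient field actions. *Journal of Mathematical Physics* **53** 095216.

Caracciolo, S., Pelissetto, A. and Sokal, A. D. (1994). A general limitation on Monte Carlo algorithms of the Metropolis type. *Physical Review Letters* **72** 179–182.

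Chen, Z. and Vempala, S. S. (2019). Optimal convergence rate of Hamiltonian Monte Carlo for strongly logconcave distributions. arXiv:1905.02313.

Cui, J. and Qin, Q. (2025). Convergence analysis of data augmentation algorithms in Bayesian lasso models with log-concave likelihoods. arXiv:2512.20041.

Durmus, A., Gruffaz, S., Kailas, M., Saksman, E. and Vihola, M. (2023). On the convergence of dynamic implementations of Hamiltonian Monte Carlo and No U-Turn Samplers. arXiv:2307.03460.

Fradelizi, M., Madiman, M. and Wang, L. (2016). Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII*. Birkhäuser.

Gruffaz, S., Kim, K., Guehtar, F., Duval-Decaix, H. and Trautmann, P. (2026). A theoretical comparison of No-U-Turn sampler variants. arXiv:2603.18640.

Jin, R. and Tan, A. (2019). Fast Markov chain Monte Carlo for high dimensional Bayesian regression models with shrinkage priors. arXiv:1903.06964.

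Kailas, M., Vihola, M. and Wallin, J. (2026). Adaptive Riemannian manifold Hamiltonian Monte Carlo with hierarchical metric. arXiv:2604.09832.

Kyung, M., Gill, J., Ghosh, M. and Casella, G. (2010). Penalized regression, standard errors, and Bayesian lassos. *Bayesian Analysis* **5** 369–411.

Lee, H. and Zhang, K. (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.

Lee, Y. T., Shen, R. and Tian, K. (2021). Lower bounds on Metropolized sampling methods for well-conditioned distributions. arXiv:2106.05480.

Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* **81** 27–40.

Neal, R. M. (2011). MCMC using Hamiltonian dynamics. In *Handbook of Markov Chain Monte Carlo*. CRC Press.

Park, T. and Casella, G. (2008). The Bayesian lasso. *Journal of the American Statistical Association* **103** 681–686.

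Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* **34** 335–343.

Rajaratnam, B. and Sparks, D. (2015). MCMC-based inference in the era of big data. arXiv:1508.00947.

Rajaratnam, B., Sparks, D., Khare, K. and Zhang, L. (2019). Uncertainty quantification for modern high-dimensional regression via scalable Bayesian methods. *Journal of Computational and Graphical Statistics* **28** 174–184.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* **12** 389–434.

Xu, X. and Ghosh, M. (2015). Bayesian variable selection and estimation for group lasso. *Bayesian Analysis* **10** 909–936.
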